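# Approximating Mutual Information in High Dimensions under a Totally Positive Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric estimation of mutual information generally requires a sample size exponential in the dimension $d$. In this paper, we show that this is no longer so when the *density ratio* is totally positive. Under this condition and a moment bound that is automatic for finite alphabets, a maximum likelihood estimator attains error $\epsilon d$ from $(\log d)^{O(\log\log d)}$ samples, for every fixed $\epsilon$. No smoothness, sparsity or parametric form is assumed, and the marginals are arbitrary. We also show that order $\log d$ samples are necessary, and that estimating the distribution itself requires $\exp(\Omega(d^{1/3}))$ samples. The proof rests on a new structure theorem for all totally positive binary distributions.

## 1. Introduction

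Feature selection and independent component analysis call for measuring dependence among many variables at once. For a random vector $Z\in\mathbb R^d$ with law $P$ and a partition $\mathcal A$ of its coordinates into blocks, *mutual information* (MI) is the Kullback-Leibler divergence

$$I:=\mathrm{KL}\Big(P\,\Big\|\,\bigotimes_{A\in\mathcal A}P_A\Big),\tag{1}$$

where $P_A$ is the law of block $A$. Two blocks give the usual $I(X,Y)$. Singleton blocks give the contrast used in independent component analysis.

Suzuki et al. (2008) proposed to estimate MI by fitting a density ratio with maximum likelihood. Their aim was to avoid both density estimation and the assumption of normality. Their convergence theorem requires a bounded ratio and a model with small bracketing entropy. In high dimensions, both requirements are severe. When MI is proportional to $d$, the ratio is exponentially large, and classes of fixed smoothness have exponentially large entropy. Some assumption is unavoidable, since a distribution-free lower confidence bound on MI cannot exceed order $\log n$ (McAllester and Stratos, 2020).

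This raises the question of whether a qualitative property of the ratio can make MI easy to estimate in high dimensions while density estimation stays hard.

In this paper, we show that *total positivity* is such a property. It is a classical notion of positive dependence, also known as $\mathrm{MTP}_2$, affiliation, or the FKG lattice condition (Fortuin et al., 1971; Karlin and Rinott, 1980). We prove that MI per coordinate can then be estimated from fewer samples than any power of $d$. A comparable guarantee is known for Gaussian distributions (Soloff et al., 2020). We know of no earlier subexponential bound for general totally positive distributions, even binary ones.

## 2. Approximating MI under Total Positivity

In this section, we define the estimator and state upper and lower bounds. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $L_d:=\log\log(d+15)\ge1$.

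### 2.1 Formulation

We observe i.i.d. samples $z^1,\dots,z^n$ from $P$. The one-dimensional marginals $P_1,\dots,P_d$ are unknown and may be discrete, continuous or singular. We suppose that the density ratio

$$w:=\frac{\mathrm dP}{\mathrm d(P_1\otimes\cdots\otimes P_d)}$$

exists. The density ratio between $Z_i$ and the remaining coordinates $Z_{-i}$ is then

$$w_i(z):=\frac{w(z)}{\int w(z)\,\mathrm dP_i(z_i)}.$$

A non-negative function $f$ is *totally positive* if

$$f(z\vee z')f(z\wedge z')\ge f(z)f(z')\quad\text{for all }z,z',\tag{2}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Factors depending on one coordinate cancel in Eq.(2). Total positivity of a density is therefore a property of $w$ alone.

### 2.2 Maximum Likelihood Estimation over a Finite Model

We first define a model for binary vectors of length $D$. Given $0<\eta\le1/2$, put

$$R:=\lceil (C_0/\eta)^2\rceil,\qquad K:=\lceil R^7L_D\rceil,$$

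where $C_0\geq1$ is an absolute constant fixed in the proof. Let $U$ be uniform on $[0,1)^D$, and code the binary digits of its coordinates by $\pm1$.

The set $\mathcal B$ of *basis functions* consists of the indicators $1\{f(u)>0\}$, where $f$ is a multilinear polynomial such that:

- $f$ has degree at most $K$;
- $f$ involves at most $72^K$ digits, each among the first $7K$ digits of some coordinate;
- the coefficients of $f$ are multiples of $2^{-8K^2}$ in $[-1,1]$.

A *generator* $G$ is specified by an integer $0\le N\le\eta D$, sets $S_i\subset\{1,\dots,N\}$ of size at most $R$, and functions $g_{i,0},\dots,g_{i,R}\in\mathcal B$, for $i\le D$. It maps $\xi\in\{0,1\}^N$ and $u$ to the vector with coordinates

$$G_i(\xi,u):=g_{i,t}(u),\qquad t=\sum_{s\in S_i}\xi_s .$$

Let $Q_G$ be the law obtained by drawing $\xi$ and $U$ uniformly and independently, and then flipping each bit of $G(\xi,U)$ independently with probability $\eta$. Let $\mathcal Q_{D,\eta}$ be the set of all these laws.

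Each polynomial above has at most $2^{7K^2}$ monomials. Since $K\ge L_D$, this gives $\log|\mathcal B|\le e^{CK^2}$. There are at most $(D+1)^{RD+1}|\mathcal B|^{(R+1)D}$ generators, so

$$\log(1+|\mathcal Q_{D,\eta}|)\le D\exp(\eta^{-C}L_D^2).\tag{3}$$

For real data, we use the first $q$ samples as thresholds. Encode $z_i$ by the $2q$ bits $1\{z_i\ge z_i^t\}$ and $1\{z_i>z_i^t\}$, $t\le q$. Let $\beta_A(z)$ collect these bits over $i\in A$. For $A\in\mathcal A$ and for $A=[d]:=\{1,\dots,d\}$, let

$$\widehat Q_A\in\operatorname*{arg\,max}_{Q\in\mathcal Q_{2q|A|,\eta}}\ \sum_{t>q}\log Q(\beta_A(z^t)).$$

The estimator is the average fitted log-ratio:

$$\widehat I:=\frac1{n-q}\sum_{t>q}\log\frac{\widehat Q_{[d]}(\beta_{[d]}(z^t))}{\prod_{A\in\mathcal A}\widehat Q_A(\beta_A(z^t))}.\tag{4}$$

It depends on the data only through their ranks.

### 2.3 Convergence Bound

**Assumption 1**

1. The density ratio $w$ is totally positive.
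2. There is a constant $B\ge1$ such that $\frac1d\sum_{i=1}^d\mathrm E_P\,w_i(Z)\le B$.

The second condition limits the information that can be hidden in the fine digits of a real coordinate. It holds automatically if each coordinate takes at most $B$ values, because then $\mathrm E\,w_i(Z)\le \mathrm E[1/P_i(\{Z_i\})]\le B$.

Our main result is the following (all proofs are in the Appendix).

**Theorem 1** *Let $B\geq 1$ and $0<\epsilon\le1/2$. There are $q$ and $\eta$, depending only on $B/\epsilon$, with the following property. For every $d$, every partition $\mathcal A$ and every $P$ satisfying Assumption 1,*

$$\mathrm E|\widehat I-I|\le\epsilon d\qquad\text{whenever}\qquad n\ge\exp\{(B/\epsilon)^CL_d^2\}.$$

**Corollary 2** *Fix $B$ and any $a>0$. If $n\ge d^a$ and $n\to\infty$, then suitable $q$ and $\eta$ give $\mathrm E|\widehat I-I|=\mathcal O(d(\log n)^{-c})$, uniformly under Assumption 1.*

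The convergence theorem of Suzuki et al. (2008) takes the entropy of the model as a hypothesis and leaves the approximation error in the bound. Here the entropy is given by Eq.(3), and the main task is to show that such a small model approximates every totally positive law. Let $h$ be the binary entropy function and $|\cdot|$ the $\ell_1$ norm.

**Theorem 3** *Let $\mu$ be a totally positive probability mass function on $\{0,1\}^D$, and let $0<\eta\le1/2$. There exist a generator $G$ and random variables $X\sim\mu$, $\xi$ and $U$, with $U$ uniform and independent of $\xi$, such that*

$$\mathrm E|X-G(\xi,U)|\le\eta D.$$

*Moreover, $\mathrm{KL}(\mu\|Q_G)\le(\eta+h(\eta))D$.*

Thus, up to a small fraction of errors, each coordinate is a function of a bounded number of hidden bits and of polylogarithmically many independent coins. The hidden bits may have a complicated joint law. There are only $\eta D$ of them, however, so that law need not be learned.

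### 2.4 Lower Bounds

**Theorem 4** *Let $d$ be even and large. Consider totally positive laws on $\{0,1\}^d$, which satisfy Assumption 1 with $B=2$, and let $I$ be the MI between the two halves of the coordinates. The following hold for every estimator.*

1. *If $n\le\frac1{10}\log_2(d/2)$, then $\sup_P\mathrm E|\widehat I-I|\ge d/15$.*
2. *If $n\le e^{cd}$, then $\sup_P\mathrm E|\widehat I-I|\ge cd/\log^3(nd)$.*
3. *If $n\le\exp(cd^{1/3})$, then $\sup_P\mathrm E\,\mathrm{TV}(\widehat P,P)\ge0.49$, where $\mathrm{TV}$ is the total variation distance.*

By the first part, the optimal sample size for small fixed $\epsilon$ lies between $c\log d$ and $(\log d)^{\mathcal O(\log\log d)}$. By the second, the rate in Corollary 2 is optimal up to the power of the logarithm, and error $d^{1-a}$ cannot be reached with polynomially many samples. The third shows that density estimation remains exponentially hard on this class.

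Total positivity cannot be dropped. Let $Y=X$, with $X$ uniform either on $\{0,1\}^{d/2}$ or on $n^2$ points drawn independently from this cube. The two laws of the sample are within total variation $1/2$, while the values of MI differ by at least $(d/2)\log2-2\log n$.

## 3. Relation to Existing Methods

In this section, we compare our result with earlier work and identify the ideas we borrow.

### 3.1 Methods Based on Smoothness or Finite Alphabets

Nguyen et al. (2010) and Holzmann and Meister (2026) estimate the Kullback-Leibler divergence assuming smoothness of the ratio only. They attain the parametric rate when the smoothness exceeds $d/2$. At fixed smoothness, their bounds need exponentially many samples in $d$.

On an unrestricted alphabet of size $M$, estimating entropy to constant accuracy takes order $M/\log M$ samples (Valiant and Valiant, 2011). For binary vectors, $M=2^d$.

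### 3.2 Estimation under Total Positivity

Hütter et al. (2020) obtain density estimation rates under total positivity in two dimensions. Lauritzen et al. (2021) study the existence and computation of maximum likelihood estimators for binary variables. Bresler et al. (2019) learn ferromagnetic models with hidden variables under degree and non-degeneracy conditions.

The closest result is that of Soloff et al. (2020). For totally positive *Gaussian* laws, they show that maximum likelihood has symmetrized Kullback-Leibler loss of order $\sqrt{(\log d)/n}$ per coordinate, without sparsity. That family has $\mathcal O(d^2)$ parameters, whereas the totally positive laws on $\{0,1\}^d$ form a set of full dimension $2^d-1$.

### 3.3 Couplings and Complexity Measures

Conditioning on a few random coordinates is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Sequential monotone sampling is standard (see Duminil-Copin et al., 2019), and the entropy identity in our Step 1 is in the spirit of the transport proof of the four functions theorem by Gozlan et al. (2021).

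Step 2 uses the induction by which Razborov (1992) showed that submodular complexity measures are small, together with the pseudo-complements of Berkowitz (1982). Step 5 is the junta argument of Friedgut (1998). The likelihood bound for a finite model follows Barron and Cover (1991).

The main new observation is that every totally positive law defines a submodular complexity measure. Razborov's argument then forces its long-range dependence to have a short description.

### 3.4 Discussions

Table 1 summarizes the comparison. Our guarantee has two limitations. It concerns MI per coordinate, so it is informative when MI is of order $d$ and says nothing useful about a single scalar output. It is also purely statistical: we give no efficient algorithm for computing Eq.(4).

Table 1: Sample sizes at small fixed accuracy.

| Class | Target | Samples |
|---|---|---|
| All binary laws | $I/d$ | $e^{\Theta(d)}$ |
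| Totally positive Gaussian | KL loss per coordinate | $\mathcal O(\log d)$ |
| Assumption 1 | The law, in total variation | $e^{\Omega(d^{1/3})}$ |
| Assumption 1 | $I/d$ | $(\log d)^{\mathcal O(\log\log d)}$ |

## 4. Examples

The same estimator covers all of the following families.

**(a) Ferromagnetic models.** Let $\mu(x)\propto\exp(\sum_SJ_S\prod_{i\in S}x_i)$ on $\{0,1\}^d$, with $J_S\ge0$ whenever $|S|\ge2$. Then $B=2$ for every interaction graph, interaction order, external field and temperature.

**(b) Hidden variables.** Total positivity is preserved by marginalization. The models in (a) may therefore contain any number of hidden variables, and the sample size depends only on the number of observed ones.

**(c) Gaussian copulas.** Suppose that all partial correlations are non-negative. Then $\mathrm E\,w_i=1/(1-R_i^2)$, where $R_i$ is the multiple correlation of the $i$-th Gaussian coordinate with the others. Thus $B$ can be taken to be the average variance inflation factor.

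## 5. Conclusions

We showed that a totally positive density ratio allows MI per coordinate to be estimated from $d^{o(1)}$ samples, although the distribution cannot be estimated from polynomially many. It remains open whether $\mathcal O(\log d)$ samples suffice, and whether the estimate can be computed in polynomial time.

## Appendix: Proofs

We use the *four functions theorem* (Karlin and Rinott, 1980, Theorem 2.1). If non-negative measurable functions satisfy $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$ for all $z,z'$, then $\int f_1\int f_2\le\int f_3\int f_4$ under any product of $\sigma$-finite measures on $\mathbb R$.

It follows that marginals of totally positive laws are totally positive. So is the law of $\beta_A(Z)$ for fixed thresholds: the map $\beta_A$ commutes with $\vee$ and $\wedge$, and the theorem applies to the functions $w\,1\{\beta_A=x\}$.

We write $\mathrm{kl}(a\|b)$ for the divergence between Bernoulli laws.

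### Proof of Theorem 3

Flipping each bit independently with probability $1/R$ makes $\mu$ strictly positive and moves $X$ by $D/R$ on average. It preserves total positivity, because the flip kernel is totally positive. The extra error is absorbed in Step 6, so we assume $\mu>0$.

Let $\sigma$ be a uniformly random ordering of the coordinates, and put

$$p_j(x):=\mu\big(X_{\sigma(j)}=1\mid X_{\sigma(j')}=x_{\sigma(j')}\text{ for }j'<j\big).$$

Total positivity of the marginals makes $p_j$ non-decreasing in $x$.

Fix an integer $0\le k\le D$. For $v\in\{0,1\}^k$ and $u\in[0,1)^D$, define $x=F(v,u)$ recursively by

$$x_{\sigma(j)}=v_j\quad(j\le k),\qquad x_{\sigma(j)}=1\{u_j<p_j(x)\}\quad(j>k).$$

Given $\sigma$, let $V$ have the $\mu$-law of the first $k$ coordinates in this order, independently of $U$. Then $X:=F(V,U)$ has law $\mu$ and is independent of $\sigma$. Put

$$m_i(v):=\mathrm E_UF_i(v,U).$$

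Let $\mathcal F_j$ be generated by $\sigma$ and $X_{\sigma(1)},\dots,X_{\sigma(j)}$.

**Step 1: A submodular complexity measure.**

Let $V^1,\dots,V^r$ be independent copies of $V$ given $\sigma$, with $r\geq2$. Put $X^a:=F(V^a,U)$, using the *same* $U$ for all $a$. Let $\pi_j^a:=V_j^a$ for $j\le k$ and $\pi_j^a:=p_j(X^a)$ for $j>k$. Then $X^a_{\sigma(j)}=1\{U_j<\pi^a_j\}$. The vector $\pi_j=(\pi_j^a)_a$ is determined by

$$\mathcal H_{j-1}:=(\sigma,V^1,\dots,V^r,U_1,\dots,U_{j-1}).$$

Let $\phi$ be a non-constant monotone Boolean function of $s_1,\dots,s_r$. Written with $\vee$ and $\wedge$, it also acts on real vectors, and

$$1\{u<\phi(\pi)\}=\phi(1\{u<\pi^1\},\dots,1\{u<\pi^r\}).$$

Let $X^\phi:=\phi(X^1,\dots,X^r)$, coordinatewise. Given $\mathcal H_{j-1}$, the bit $X^\phi_{\sigma(j)}$ is Bernoulli with mean $\phi(\pi_j)$, and $p_j(X^\phi)$ is known. The chain rule for $\mu$ therefore gives

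$$\Psi(\phi):=\sum_{j=1}^D\mathrm E\,\mathrm{kl}\big(\phi(\pi_j)\,\|\,p_j(X^\phi)\big)=\mathrm E[-\log\mu(X^\phi)]-\sum_{j=1}^D\mathrm E\,h(\phi(\pi_j)).\tag{5}$$

The first expression shows that $\Psi\ge0$ and that $\Psi(s_a)=H(V\mid\sigma)\le k$, where $H$ denotes Shannon entropy. In the second expression, use Eq.(2) and the identity $h(a\vee b)+h(a\wedge b)=h(a)+h(b)$. This yields

$$\Psi(\phi\vee\phi')+\Psi(\phi\wedge\phi')\le\Psi(\phi)+\Psi(\phi').\tag{6}$$

**Step 2: The array $(X_i^a)$ has few distinct columns.**

Call $(X_i^1,\dots,X_i^r)$ the column of coordinate $i$. We prove that

$$\mathrm E[\text{number of distinct columns}]\le2+2r^2\sqrt{Dk}.\tag{7}$$

Let $T_t(s):=1\{|s|\ge t\}$. A sorting network turns $s_1,\dots,s_r$ into $T_1,\dots,T_r$ by repeatedly replacing two functions with their maximum and minimum. Hence Eq.(6) gives $\sum_{t=1}^r\Psi(T_t)\le rk$.

Fix $1\le t<r$ and let $\Omega:=\{s:|s|=t\}$. For $E\subset\Omega$, let $\phi_E$ be the indicator of $E\cup\{s:|s|>t\}$. Then $f(E):=\Psi(\phi_E)$ is a non-negative submodular set function, and $f(\emptyset)+f(\Omega)\le rk$.

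Let $\Omega_a:=\{s\in\Omega:s_a=1\}$, with complement $\Omega_a^c$ in $\Omega$. We have $\phi_{\Omega_a}=(s_a\wedge T_t)\vee T_{t+1}$. Also, $\phi_{\Omega_a^c}$ is the threshold function at level $t$ of the $r-1$ variables other than $s_a$. Thus

$$f(\Omega_a)+f(\Omega_a^c)\le(r+1)k+(r-1)k=2rk.$$

Let $E_a$ be the subset of $\Omega$ on which a uniformly random Boolean function of $s_1,\dots,s_a$ equals one. If $E$ and $E'$ are independent copies of $E_{a-1}$, then each of

$$(E\cap\Omega_a)\cup(E'\cap\Omega_a^c),\qquad(E\cup\Omega_a)\cap(E'\cup\Omega_a^c)$$

has the law of $E_a$. By non-negativity and submodularity, their $f$-values sum to at most

$$\begin{aligned}&f(E\cap\Omega_a)+f(E\cup\Omega_a)+f(E'\cap\Omega_a^c)+f(E'\cup\Omega_a^c)\\&\qquad\le f(E)+f(E')+2rk.\end{aligned}$$

Hence $\mathrm Ef(E_a)\le\mathrm Ef(E_{a-1})+rk$. The set $E_r$ is a uniformly random subset of $\Omega$, and we conclude that

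$$\mathrm Ef(E_r)\le2r^2k.\tag{8}$$

We now bound the same quantity from below. Let $\gamma_j$ be the gap between the $t$-th and $(t+1)$-th largest entries of $\pi_j$. If $\gamma_j>0$, let $s^{(j)}\in\Omega$ mark the $t$ largest entries. Given $\mathcal H_{j-1}$, the column of $\sigma(j)$ lies in $\Omega$ with probability $\gamma_j$, and in that case it equals $s^{(j)}$.

Let $\chi_j$ indicate that $\gamma_j>0$ and that $s^{(j)}$ differs from the columns of $\sigma(1),\dots,\sigma(j-1)$. The expected number of distinct columns in $\Omega$ is then $\mathrm E\sum_j\gamma_j\chi_j$.

Condition on everything except $E_r$, and suppose $\chi_j=1$. The number $\phi_{E_r}(\pi_j)$ takes one of two values at distance $\gamma_j$, according to the fair coin $1\{s^{(j)}\in E_r\}$. The number $p_j(X^{\phi_{E_r}})$ depends only on which earlier columns belong to $E_r$, so it is independent of this coin. By Pinsker's inequality, the $j$-th divergence in Eq.(5) has conditional mean at least $\gamma_j^2/2$.

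Eq.(8) now gives $\mathrm E\sum_j\gamma_j^2\chi_j\le4r^2k$. By Cauchy-Schwarz, $\mathrm E\sum_j\gamma_j\chi_j\le2r\sqrt{Dk}$. Summing over $t$ and adding the two constant columns proves Eq.(7).

**Step 3: The mean $m_i(v)$ nearly determines the function $F_i(v,\cdot)$.**

Define

$$\delta_i(v,v'):=\mathrm E_U|F_i(v,U)-F_i(v',U)|-|m_i(v)-m_i(v')|\ge0$$

and

$$e(j):=\frac1D\sum_i\mathrm E\big(\mathrm E[X_i\mid\mathcal F_j]\big)^2 .$$

The function $e$ is non-decreasing, takes values in $[0,1]$, and does not depend on $k$. We prove that for $k<l\le D/2$,

$$\frac1D\sum_i\mathrm E\,\delta_i(V^1,V^2)\le4\sqrt{k/l}+6\sqrt{e(l)-e(k)}.\tag{9}$$

Let $X^\vee:=X^1\vee X^2$. Conditioning reduces entropy, so $H(X^\vee\mid\sigma)\ge\sum_j\mathrm E\,h(\pi_j^1\vee\pi_j^2)$. By Eqs.(5) and (6),

$$\mathrm{KL}\big(\mathrm{law}(\sigma,X^\vee)\,\|\,\mathrm{law}(\sigma)\otimes\mu\big)\le\Psi(s_1\vee s_2)\le2k.$$

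Thus $X^\vee$ carries little information about the order in which it was generated. Consider

$$\Delta(\sigma,x):=\frac{|x|}D-\frac1l\sum_{j\le l}x_{\sigma(j)}.$$

Under the product law, the inequality of Hoeffding (1963) for sampling without replacement gives $\mathrm Ee^{\lambda\Delta}\le e^{\lambda^2/(8l)}$. The variational formula for the divergence then gives $\lambda\,\mathrm E\Delta(\sigma,X^\vee)\le2k+\lambda^2/(8l)$. Optimizing over $\lambda$,

$$\mathrm E\Delta(\sigma,X^\vee)\le\sqrt{k/l}.\tag{10}$$

For $k<j\le l$,

$$\begin{aligned}\mathrm EX^\vee_{\sigma(j)}&=\mathrm E[p_j(X^1)\vee p_j(X^2)]\\&\le\mathrm E[m_{\sigma(j)}(V^1)\vee m_{\sigma(j)}(V^2)]+2\,\mathrm E|p_j(X)-m_{\sigma(j)}(V)|.\end{aligned}$$

Put $\bar m:=D^{-1}\sum_i\mathrm E[m_i(V^1)\vee m_i(V^2)]$. Given $\sigma(1),\dots,\sigma(k),V^1,V^2$, the index $\sigma(j)$ is uniform over $D-k$ values. The first term is therefore at most $D\bar m/(D-k)$.

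Given $X$ and $\sigma(1),\dots,\sigma(j-1)$, the index $\sigma(j)$ is uniform over at least $D/2$ values. Orthogonality of martingale increments then gives

$$\mathrm E\big(p_j(X)-m_{\sigma(j)}(V)\big)^2\le2(e(l)-e(k)).$$

Bound the terms $j\le k$ by one, and use $(l-k)/l\le(D-k)/D$. Eq.(10) becomes

$$\frac{\mathrm E|X^\vee|}D-\bar m\le\sqrt{k/l}+k/l+2\sqrt{2(e(l)-e(k))}.$$

Since $|a-b|=2(a\vee b)-a-b$, the left side of Eq.(9) is twice the left side here. This proves Eq.(9).

**Step 4: The functions $F_i(v,\cdot)$ have small influence.**

The *influence* of a digit of $U$ on a Boolean function $g$ is the probability that flipping the digit changes $g(U)$. Let $\mathrm{Inf}(g)$ be the sum over all digits. We prove that

$$\frac1D\sum_i\mathrm E\,\mathrm{Inf}(F_i(V,\cdot))\le C\log\frac{2D}{\max(k,1)}.\tag{11}$$

Digits of $U_j$ with $j\le k$ have no influence. Let $j>k$, condition on $\mathcal F_{j-1}$, and write $p=p_j(X)$. Flipping digit $b$ of $U_j$ changes $X_{\sigma(j)}$ with probability at most $\min\{4p(1-p),2^{1-b}\}$. In particular, this digit has influence at most $2^{1-b}$ on each $F_i(v,\cdot)$. Bounding the minimum by the geometric mean, the sum over $b$ is at most $7\sqrt{p(1-p)}$.

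If $X_{\sigma(j)}$ changes, the two resulting output vectors are ordered, because all later $p_{j'}$ are monotone. Their expected distance is therefore

$$a_j:=\mathrm E\big[|X|\,\big|\,\mathcal F_{j-1},X_{\sigma(j)}=1\big]-\mathrm E\big[|X|\,\big|\,\mathcal F_{j-1},X_{\sigma(j)}=0\big].$$

The martingale $M_j:=\mathrm E[\,|X|\mid\mathcal F_j]$ satisfies $\mathrm E(M_j-M_{j-1})^2=\mathrm E[p(1-p)a_j^2]$. Hence $U_j$ contributes at most $7\|M_j-M_{j-1}\|_2$ to $\sum_i\mathrm E\,\mathrm{Inf}(F_i(V,\cdot))$.

The first $l$ coordinates are a random sample of all the coordinates, so

$$\sum_{j>l}\|M_j-M_{j-1}\|_2^2=\mathrm E(|X|-M_l)^2\le\mathrm E\Big(|X|-\frac Dl\sum_{j\le l}X_{\sigma(j)}\Big)^2\le\frac{D^2}{4l}.$$

By Cauchy-Schwarz, each range $l<j\le2l$ contributes at most $7D/2$. So does the single index $j=1$ when $k=0$. Summing over dyadic ranges proves Eq.(11).

**Step 5: Approximation by basis functions.**

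We prove that each $g=F_i(v,\cdot)$ has an approximation $\widetilde g\in\mathcal B$ with

$$\Pr\big(g(U)\ne\widetilde g(U)\big)\le\frac{2\,\mathrm{Inf}(g)+1}K.\tag{12}$$

We may assume $\mathrm{Inf}(g)\le K$. Let $c_S$ be the Fourier-Walsh coefficients of $2g-1$. The influence of a digit $\omega$ is $\iota_\omega=\sum_{S\ni\omega}c_S^2$. Hypercontractivity, applied to the discrete derivative, gives

$$\sum_{S\ni\omega}3^{1-|S|}c_S^2\le\iota_\omega^{3/2}$$

(O'Donnell, 2014, Chapter 9; hypercontractivity passes to countably many digits by martingale convergence).

Let $J:=\{\omega:\iota_\omega\ge36^{-K}\}$. Then $|J|\le K36^K\le72^K$. By Step 4, every digit in $J$ has position at most $7K$.

The sets with $|S|>K$ have total weight $\sum c_S^2\le\mathrm{Inf}(g)/K$. The sets with $|S|\le K$ and $S\not\subset J$ have total weight at most $3^K6^{-K}\mathrm{Inf}(g)\le\mathrm{Inf}(g)/K$. Keep the remaining coefficients and round them to multiples of $2^{-8K^2}$. Rounding adds at most $1/K$ to the squared $L_2$ error. Thresholding the resulting polynomial at zero gives Eq.(12).

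**Step 6: Construction of the generator.**

Put $r:=\lceil2R\log(2D)\rceil$ and $\Lambda:=(Rr)^4R^{4R^4}$, so that $\log(4\Lambda)\le CR^5L_D$.

If $D<\Lambda$, take $k=N=0$ and let $g_{i,0}$ be the approximation of $F_i$ from Step 5. By Eqs.(11) and (12), the expected number of wrong coordinates is at most $CD/R$.

Suppose $D\ge\Lambda$, and let $k_t:=\lfloor D/\Lambda\rfloor R^{4t}$ for $0\le t\le R^4$. Some $t<R^4$ satisfies $e(k_{t+1})-e(k_t)\le R^{-4}$. Take $k=k_t$ and $l=k_{t+1}$. Then $k<l\le D/(Rr)^4$. The right side of Eq.(9) is at most $10/R^2$, and that of Eq.(11) is at most $CR^5L_D$.

For fixed $\sigma$ and $u$, define the distance between coordinates $i$ and $i'$ as $\Pr_V(F_i(V,u)\ne F_{i'}(V,u))$. Let $\mathcal N(u)$ be a maximal set of coordinates with pairwise distances exceeding $1/R$. Given $\sigma$ and $U=u$, their columns are all distinct with probability at least $1-\binom D2e^{-r/R}\ge1/2$. Hence Eq.(7) gives

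$$\mathrm E|\mathcal N(U)|\le4+4r^2\sqrt{Dk}\le8D/R^2.$$

Given $\sigma$, draw independent copies $u^1,\dots,u^R$ of $U$ and $v^1,\dots,v^R$ of $V$. Define the hidden bits by

$$\xi_{b,i'}:=F_{i'}(V,u^b),\qquad b\le R,\quad i'\in\mathcal N(u^b).$$

Their number $N$ has mean at most $8D/R$.

For each $b$, let $S_i$ contain one pair $(b,i')$ such that $i'\in\mathcal N(u^b)$ is within distance $1/R$ of $i$. The average $\theta_i:=R^{-1}\sum_{s\in S_i}\xi_s$ is within $1/R$ in mean of $R^{-1}\sum_bF_i(V,u^b)$. Therefore

$$\mathrm E|\theta_i-m_i(V)|\le\frac1R+\frac1{2\sqrt R}.$$

For $0\le t\le R$, choose $a$ to minimize $|m_i(v^a)-t/R|$, and let $g_{i,t}$ be the approximation of $F_i(v^a,\cdot)$ from Step 5. The triangle inequality gives

$$\begin{aligned}\Pr_U\big(F_i(V,U)\ne G_i(\xi,U)\big)\le{}&2|\theta_i-m_i(V)|+\min_a|m_i(v^a)-m_i(V)|\\&+\sum_{a=1}^R\Big\{\delta_i(V,v^a)+\frac{2\,\mathrm{Inf}(F_i(v^a,\cdot))+1}K\Big\}.\end{aligned}$$

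The nearest-neighbor distances of $R+1$ points in $[0,1]$ sum to at most $2$. By exchangeability, the minimum thus has mean at most $2/(R+1)$. The last sum, averaged over $i$, has mean at most $C/R$.

We can therefore fix $\sigma$, the $u^b$ and the $v^a$ so that

$$N+\mathrm E|X-G(\xi,U)|\le CD/\sqrt R.$$

For a sufficiently large $C_0$, this is at most $\eta D$, even after adding the initial error $D/R$. The vector $\xi$ is now a function of $V$, so it is independent of $U$. This proves the first assertion.

For the second, compare the law of $(\xi,U,X)$ with the joint law that defines $Q_G$, and let $\kappa$ be the flip kernel with parameter $\eta$. Data processing and the chain rule give

$$\mathrm{KL}(\mu\|Q_G)\le N\log2+\mathrm E[-\log\kappa(X\mid G(\xi,U))]\le\eta D+h(\eta)D.\qquad\blacksquare$$

### Proof of Theorem 1

**Step 1: Quantizing one coordinate.**

Let $T=Z_i$ and $B_i:=\mathrm E_Pw_i\ge1$. Partition the line into finitely many intervals, each either a single point or of $P_i$-mass at most $\delta\in(0,1]$. Let $[T]$ be the cell containing $T$. We prove that

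$$I(T,Z_{-i}\mid[T])\le CB_i\delta^{1/8}.\tag{13}$$

Let $\rho_t:=w_i(t,\cdot)$ be the conditional density of $Z_{-i}$ given $T=t$, relative to its marginal law $P_{-i}$. Then $\iint\rho_t^2\,\mathrm dP_{-i}\,\mathrm dP_i=B_i$. Discard a null set of values of $t$, so that $\int w(t,y)\,\mathrm d\Pi(y)=1$ for $\Pi:=\bigotimes_{j\ne i}P_j$, and so that

$$\alpha(s,t):=\int\sqrt{\rho_s\rho_t}\,\mathrm dP_{-i}=\int\sqrt{w(s,y)w(t,y)}\,\mathrm d\Pi(y).$$

For $s\le t\le t'$, two applications of Eq.(2) give

$$\sqrt{w(s,y)w(t',y)}\;w(t,y')\le\sqrt{w(t,y\vee y')w(t',y\vee y')}\,\sqrt{w(s,y\wedge y')w(t,y\wedge y')}.$$

The four functions theorem then yields

$$\alpha(s,t')\le\alpha(s,t)\,\alpha(t,t').\tag{14}$$

Put $\lambda:=\delta^{-1/4}$, and call $t$ *good* if $\int\rho_t^2\,\mathrm dP_{-i}\le\lambda$. The other points have mass at most $B_i/\lambda$.

For good $t$, Hölder's inequality gives $\int\sqrt{\rho_t}\,\mathrm dP_{-i}\ge\lambda^{-1/2}$. Any average of such functions $\sqrt{\rho_t}$ thus has squared $L_2$ norm at least $1/\lambda$. Consequently, among any $\lceil2\lambda\rceil$ good points, some pair has $\alpha\ge1/(2\lambda)$.

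Call a cell *rough* if it contains good points $s<t$ with $\alpha(s,t)\le1-1/\lambda$. List one such pair $(s_j,t_j)$ for each rough cell, in increasing order. By Eq.(14),

$$\alpha(s_j,s_{j'})\le e^{-(j'-j)/\lambda}<\frac1{2\lambda}\qquad\text{if }j'-j\ge2\lambda^2.$$

Hence there are at most $\lceil2\lambda^2\rceil\lceil2\lambda\rceil\le9\lambda^3$ rough cells. If $T'$ is an independent copy of $T$ given $[T]$, then

$$\mathrm E[1-\alpha(T,T')]\le\frac{2B_i+1}\lambda+9\lambda^3\delta\le12B_i\delta^{1/4}.$$

Let $\bar\rho_t$ be the average of $\rho$ over the cell of $t$. Convexity of the squared Hellinger distance gives $\|\sqrt\rho-\sqrt{\bar\rho}\|_2^2\le24B_i\delta^{1/4}$ in $L_2(P_i\otimes P_{-i})$.

The left side of Eq.(13) equals $\iint(\rho\log\rho-\bar\rho\log\bar\rho)$. For $x,x'\geq0$,

$$|x\log x-x'\log x'|\le C|\sqrt x-\sqrt{x'}|\,(1+x+x').$$

Since $\|1+\rho+\bar\rho\|_2\le3\sqrt{B_i}$, Cauchy-Schwarz proves Eq.(13).

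**Step 2: Quantizing all coordinates.**

Condition on the thresholds, and let $I_\beta$ be the MI of the encoded vector. Replace the coordinates by their cells one at a time. By the chain rule and data processing, replacing $Z_i$ lowers Eq.(1) by at most $I(Z_i,Z_{-i}\mid[Z_i])$.

A cell that is not a single point contains none of the $q$ thresholds. Its mass is therefore at most twice the uniform distance between the empirical and true distribution functions. That distance has mean at most $C/\sqrt q$, by the Dvoretzky-Kiefer-Wolfowitz inequality. Hence

$$\mathrm E|I-I_\beta|\le CBq^{-1/16}d.\tag{15}$$

**Step 3: The likelihood bound.**

Let $x^1,\dots,x^{n'}$ be i.i.d. from a totally positive $\mu$ on $\{0,1\}^D$, where $n'=n-q$. Put

$$\widehat H:=\min_{Q\in\mathcal Q_{D,\eta}}\frac{-1}{n'}\sum_t\log Q(x^t),\qquad\widetilde H:=\frac{-1}{n'}\sum_t\log\mu(x^t).$$

Theorem 3 gives $\mathrm E(\widehat H-\widetilde H)\le(\eta+h(\eta))D\le3\sqrt\eta\,D$.

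Each likelihood ratio $\prod_tQ(x^t)/\mu(x^t)$ has mean at most one. Jensen's inequality therefore gives

$$\mathrm E(\widetilde H-\widehat H)_+\le\frac{\log(1+|\mathcal Q_{D,\eta}|)}{n'}.$$

Also $\Pr(-\log\mu(x^1)>D\log2+s)\le e^{-s}$, which implies $\mathrm E|\widetilde H-H(\mu)|\le3D/\sqrt{n'}$. Combining these bounds with Eq.(3),

$$\mathrm E|\widehat H-H(\mu)|\le D\Big\{3\sqrt\eta+\frac{2\exp(\eta^{-C}L_D^2)}{n'}+\frac3{\sqrt{n'}}\Big\}.\tag{16}$$

Now $I_\beta$ is the sum of the block entropies minus the joint entropy, and $\widehat I$ is the same combination of the corresponding $\widehat H$. The binary dimensions involved sum to $4qd$. By Eqs.(15) and (16),

$$\frac{\mathrm E|\widehat I-I|}d\le CBq^{-1/16}+4q\Big\{3\sqrt\eta+\frac{2\exp(\eta^{-C}L_{2qd}^2)}{n'}+\frac3{\sqrt{n'}}\Big\}.$$

Take $q=\lceil(C_1B/\epsilon)^{16}\rceil$ and $\eta=(\epsilon/(C_1q))^2$, with a large absolute constant $C_1$. We have $L_{2qd}\le L_d+\log(2q)$ and $B/\epsilon\ge2$. The right side is therefore at most $\epsilon$ under the stated condition on $n$. $\blacksquare$

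### Proof of Corollary 2

For large $n$, the condition $n\geq d^a$ implies $L_d^2\le\sqrt{\log n}$. Apply Theorem 1 with $\epsilon=B(\log n)^{-1/(2C)}$. $\blacksquare$

### Proof of Theorem 4

In parts 1 and 2, we take $Z=(X,X)$ with $X$ totally positive. Then $Z$ is totally positive and $I=H(X)$.

**Part 1.** Put $m=d/2$, $A=2^n\le m^{1/10}$ and $M=\lceil\sqrt m\rceil$. Divide the coordinates of $X$ into groups, and let each group copy its own independent fair coin. This law is uniform on a sublattice, hence totally positive. Its entropy is $\log2$ times the number of groups.

We define two priors on the grouping. Under both, each coordinate is marked independently with probability $1/2$. The marked coordinates are grouped by a Chinese restaurant process with parameter $A$, which creates at most $A(1+\log m)=o(m)$ groups on average.

- Under the first prior, each unmarked coordinate forms its own group. Then $I/m\to(\log2)/2$ in probability.
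- Under the second prior, each unmarked coordinate joins one of $M$ further groups uniformly at random. Then $I/m\to0$ in probability.

The $n$ observations assign to each group an independent uniform element of $\{0,1\}^n$. By the Pólya urn representation (Blackwell and MacQueen, 1973), the $m$ data columns are conditionally i.i.d. from $(\nu'+\nu)/2$. Here $\nu'$ is uniformly distributed on the simplex of laws on $A$ points. Under the first prior, $\nu$ is the uniform law. Under the second, it is the empirical law of $M$ uniform points, independent of $\nu'$.

Shifting the uniform distribution on this simplex by a vector $y$ with zero sum changes it by at most $A|y|/2$ in total variation. The two choices of $\nu$ differ by at most $\sqrt{A/M}$ in expected $\ell_1$ norm. The two laws of the data are therefore within $A^{3/2}/\sqrt M=o(1)$.

Every estimator thus has risk at least $(1-o(1))m(\log2)/4>d/15$ under one of the priors.

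**Part 2.** We code bits by $\pm1$, and now let $m$ denote a block length. Put

$$\mu_0(x)\propto\exp\Big\{\frac{(\sum_ix_i)^2}{8m}\Big\},\qquad\mu_\tau(x):=\mu_0(x)(1+a\tau(x)),\qquad a=\frac1{5m},$$

where $\tau:\{\pm1\}^m\to\{\pm1\}$ is odd. Since $\mu_0$ is even, $\mu_\tau$ is a probability mass function.

Every mixed second difference of $\log\mu_\tau$ is at least

$$\frac1m-2\log\frac{1+a}{1-a}\ge0,$$

so $\mu_\tau$ is totally positive. We also have $\max_x\mu_0(x)\le e^{m/8}2^{-m}\le e^{-m/2}$ and

$$H(\mu_0)-H(\mu_\tau)=\mathrm{kl}\big(\tfrac{1+a}2\,\big\|\,\tfrac12\big)\ge a^2/2.$$

Take $m=\lceil2\log(2dn^2)\rceil\le d/2$. Let $X$ consist of $\lfloor d/(2m)\rfloor$ independent blocks, with any remaining coordinates constant. Compare the law $\mu_0$ in every block with $\mu_\tau$ in every block, where the $\tau$'s are independent uniformly random odd functions.

After averaging over the $\tau$'s, the two laws of the data agree unless some block visits the same pair $\{x,-x\}$ twice. This has probability at most $dn^2e^{-m/2}\le1/2$. The two values of $I$ differ by at least $cd/m^3$, which proves the claim.

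**Part 3.** Let $Z$ consist of $\lfloor d/m\rfloor$ independent blocks with laws $\mu_\tau$ under the same prior, with any remaining coordinates constant. Take $m=\lfloor c'd^{1/3}\rfloor$ and suppose $n\le e^{m/4}$.

In each block, the unvisited pairs $\{x,-x\}$ have mass at least $1/2$, and their signs remain uniform under the posterior. The blocks remain independent. Two independent posterior draws of $P$ therefore have expected Hellinger affinity at most

$$(1-a^2/8)^{\lfloor d/m\rfloor}\le0.01$$

for small $c'$. Their expected total variation distance is then at least $0.99$. By the triangle inequality, every estimator has Bayes risk at least $0.49$. $\blacksquare$
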